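\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cnv}{cnv}
\def\R{\mathbb{R}}
\def\ph{\varphi}
\def\ox{\bar{x}}
\def\ou{\bar{u}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}

\title{\bf Convex Decomposition and Convexity of Functions and Sets via Pointwise Second-Order Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. Known second-order tests for the convexity of extended-real-valued functions rely on a locally uniform curvature bound, which is either assumed or built into a strict derivative. We show that pointwise information suffices. Let a lower semicontinuous function on $\R^n$ have closed subjet, as is the case when it is continuous relative to its domain. If its ordinary second subderivatives are nonnegative, then its subdifferential graph is a disjoint union of countably many entire graphs of convex subdifferentials. In particular, the function is convex exactly when this graph is path-connected. We also prove that a closed set is locally convex if and only if it is Clarke regular and the generalized Hessian of its indicator function is positive semidefinite. A piecewise linear example shows that closedness of the subjet cannot be dropped, even for functions that are variationally convex everywhere.}

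\section{Introduction}
A $\mathcal C^2$ function is convex if and only if its Hessian is positive semidefinite at each point. With Mordukhovich's generalized Hessian, this test remains valid for $\mathcal C^{1,1}$, $\mathcal C^1$ and lower-$\mathcal C^2$ functions \cite{ccyy,ch,clmn}, but it fails for general Lipschitz functions \cite{ch}. Directional tests for regular Lipschitz functions appear in \cite{bp}, and sets with structured boundaries are treated in \cite{cy}.

\medskip
Less is known for extended-real-valued functions. Phat \cite{phat} obtained tests for hypoconvex functions. Phat and Rockafellar \cite{pr} asked how classical convexity is related to variational convexity \cite{r19,varprox}. They proved that a locally Lipschitz or hypoconvex function is convex when its variational modulus of convexity is nonnegative, and that the same condition on an indicator function characterizes locally convex sets. They also observed that the nonconvex functions $-\sqrt{|x|}$ and $\delta_{\{-1,1\}}$ pass this test. For operators, Khanh, Khoa, Mart\'inez-Legaz and Mordukhovich \cite{kkmm} passed from local to global maximal monotonicity under global hypomonotonicity. They showed further that local monotonicity and a path-connected graph imply monotonicity on the line, but not in the plane.

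\medskip
These results leave two questions. Which functions pass a second-order convexity test when neither Lipschitz continuity nor hypoconvexity is assumed? And can the test be pointwise, like the classical one? The variational modulus is not pointwise, since any lower bound on it already asserts prox-regularity. Our answers are as follows.
\begin{itemize}
\item Suppose that $\ph$ has closed subjet and that $d^2\ph(x|v)\ge0$ for all $(x,v)\in\gph\partial\ph$. Then there are countably many l.s.c.\ convex functions $g_i$ such that $\gph\partial\ph$ is the disjoint union of the sets $\gph\partial g_i$ and $\ph=g_i$ on $\dom\partial g_i$ (Theorem~\ref{main}). Such a function need not be prox-regular.
\item Convexity of an arbitrary l.s.c.\ function is characterized through second subderivatives, subgradient graphical derivatives and generalized Hessians (Theorem~\ref{tests}). All the side conditions are necessary for convexity, and none is a uniform curvature bound. Example~\ref{fano} shows that closedness of the subjet is essential.
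\item Local convexity of a closed set is characterized by the second subderivative of its indicator function, and also by Clarke regularity together with the generalized Hessian test (Theorem~\ref{sets}). This removes the prox-regularity assumed in \cite[Corollary~5.8]{pr} and the structural assumptions of \cite{cy}.
\end{itemize}

The general scheme is classical: we use Minty's map $(x,v)\mapsto x+v$ \cite{minty} and lift paths, as in global inversion theorems \cite{plastock}. Without prox-regularity, however, this map need not be locally injective, and the lifts might branch. Example~\ref{branch} shows that no local hypothesis of our type prevents this. We exclude branching by using arbitrarily large subgradients and by induction on the dimension of the lineality spaces of subdifferentials.

\medskip
Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:curves} constructs curves in the subdifferential graph. The decomposition theorem is proved in Section~\ref{sec:dec}. Sections~\ref{sec:tests} and~\ref{sec:sets} contain the tests for functions and for sets, and Section~\ref{sec:con} has concluding remarks.

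\section{Preliminaries from Variational Analysis}\label{sec:pre}
We follow \cite{rw}. Throughout, $\ph:\R^n\to\R\cup\{\infty\}$ is proper and lower semicontinuous (l.s.c.), and ``countable'' includes ``finite''. Open and closed balls are written $B(x,r)$ and $\mathbb B(x,r)$. The proximal, regular and limiting subdifferentials are $\partial_p\ph\subset\widehat\partial\ph\subset\partial\ph$. The tangent, regular normal and limiting normal cones to $\Omega$ are $T_\Omega$, $\widehat N_\Omega$ and $N_\Omega$. A closed set is {\em Clarke regular} if $N_\Omega=\widehat N_\Omega$ at all its points. The function $\ph$ is {\em $s$-convex} if $\ph-\frac s2\|\cdot\|^2$ is convex, and {\em hypoconvex} if this holds for some $s\in\R$.

\medskip
The {\em subjet} of $\ph$ is the set
$$
\{(x,\ph(x),v)\mid v\in\partial\ph(x)\}\subset\R^{2n+1}.
$$
It induces the {\em attentive topology} on $\gph\partial\ph$. The subjet is closed if $\ph$ is hypoconvex or continuous relative to its domain. In particular, it is closed for the indicator function of a closed set.

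\medskip
The {\em second subderivative} of $\ph$ at $x$ for $v$ is
$$
d^2\ph(x|v)(w):=\liminf_{t\downarrow0,\ w'\to w}\Delta^2_t\ph(x|v)(w'),\qquad
\Delta^2_t\ph(x|v)(w):=\frac{\ph(x+tw)-\ph(x)-t\la v,w\ra}{t^2/2}.
$$
Its nonnegativity means precisely that
\begin{equation}\label{pt}
\ph(y)\ge\ph(x)+\la v,y-x\ra-o(\|y-x\|^2)\quad\text{as }y\to x,
\end{equation}
with no uniformity in $(x,v)$. The {\em graphical derivative} $(D\partial\ph)(x,v)$ is the mapping whose graph is $T_{\gph\partial\ph}(x,v)$. The {\em generalized Hessian} $D^*_\ph(\partial\ph)(x,v)$ assigns to $w$ all $z$ such that $(z,-w)$ is a limiting normal to $\gph\partial\ph$ at $(x,v)$. Here, as in \cite{gfrerer}, both the regular normals and their limits are formed with attentive convergence. For subdifferentially continuous functions, such as indicator functions, this is Mordukhovich's second-order subdifferential $\partial^2\ph(x,v)$.

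\medskip
By \cite[Theorem~1]{varprox}, $\ph$ is {\em variationally $s$-convex} at $x$ for $v$ if and only if $v\in\widehat\partial\ph(x)$ and $\la v_1-v_2,x_1-x_2\ra\ge s\|x_1-x_2\|^2$ on an attentive neighborhood of $(x,v)$ in $\gph\partial\ph$. The case $s=0$ is {\em variational convexity}. The supremum of such $s$ is the modulus $\cnv\ph(x|v)$ of \cite{roc24}. The inequality $\cnv\ph(x|v)\ge s$ implies $d^2\ph(x|v)\ge s\|\cdot\|^2$.

\medskip
We use the following local form of the viability theorem; see \cite[Chapter~3]{aubin} or \cite[Theorem~4.2.10]{clsw}.

\begin{Lemma}[viability]\label{viab}
Let $Z\subset\R^m$ be locally closed, and let $\Phi\subset\R^m$ be nonempty, compact and convex. Suppose that $\min_{\zeta\in\Phi}\la\eta,\zeta\ra\le0$ for every regular normal $\eta$ to $Z$ at any of its points. Then every point of $Z$ is the initial point of a Lipschitz curve in $Z$, defined on some $[0,T]$ with $T>0$, whose derivative lies in $\Phi$ a.e.
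\end{Lemma}

\begin{Lemma}[three classical facts]\label{facts}\hfill
\begin{itemize}
\item[\bf(i)] If $[0,1]$ is a countable disjoint union of closed sets, then only one of them is nonempty.
\item[\bf(ii)] A function on a Euclidean space has countably many strict local minimizers.
\item[\bf(iii)] Let $h$ be continuous on an interval. If for each interior point $t$ there is $p$ with $h(t')\ge h(t)+p(t'-t)-o(|t'-t|^2)$, then $h$ is convex.
\end{itemize}
\end{Lemma}
\begin{proof}
Assertion (i) is Sierpi\'nski's theorem \cite[Theorem~6.1.27]{eng}. In (ii), each strict local minimizer is the unique minimizer over some rational ball. If the function in (iii) were not convex, then $h(t)+at+\ve t^2$ would have an interior local maximum for some $a$ and some $\ve>0$, contrary to the assumed inequality.
\end{proof}

\section{Curves in the Subdifferential Graph}\label{sec:curves}
In this section, $\ph$ has closed subjet and satisfies one of the following conditions.
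\begin{itemize}
\item[\bf(S)] $d^2\ph(x|v)\ge0$ for all $(x,v)\in\gph\partial\ph$.
\item[\bf(H)] $\widehat\partial\ph=\partial\ph$, and $\la z,w\ra\ge0$ whenever $(x,v)\in\gph\partial\ph$ and $z\in D^*_\ph(\partial\ph)(x,v)(w)$.
\end{itemize}
In both cases every subgradient is regular. Put
$$
F:=\ph+\tfrac12\|\cdot\|^2,\qquad M:=\gph\partial F,\qquad M_R:=\{(x,u)\in M\mid \|u\|\le R,\ F(x)\le R\},
$$
and let $X_R$ be the projection of $M_R$ onto the first factor. With $u=x+v$, inequality \eqref{pt} reads
\begin{equation}\label{gr}
F(y)\ge F(x)+\la u,y-x\ra+\tfrac12\|y-x\|^2-o(\|y-x\|^2).
\end{equation}
For $x\in\dom\partial F$, let $K(x)$ be the recession cone of the closed convex set $\partial F(x)$, and put
$$
W(x):=K(x)\cap(-K(x)),\qquad A(x):=x+W(x)^\perp .
$$
If $F$ is convex, then $A(x)$ is the affine hull of its domain. We call $e\in W(x)^\perp$ {\em inward} at $x$ if $\la r,e\ra<0$ for all nonzero $r\in K(x)\cap W(x)^\perp$. This cone is pointed, so inward vectors exist.

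\begin{Lemma}[closedness properties]\label{closed}\hfill
\begin{itemize}
\item[\bf(i)] The sets $M_R$ and $X_R$ are closed, $F$ is continuous on $X_R$, and the restrictions of $\partial F$, $K$ and $W$ to $X_R$ have closed graphs. Hence $\dim A(\cdot)$ is l.s.c.\ on $X_R$, and $W(\cdot)$ is continuous on every subset of $X_R$ where this dimension is constant.
\item[\bf(ii)] If $(x,u)\in M$ and $F$ is finite and convex on $[x,y]$, then $F(y)\ge F(x)+\la u,y-x\ra$ and $y\in A(x)$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $(x_j,u_j)\in M_R$ and $x_j\to x$. The sequence $(x_j,F(x_j),u_j)$ is bounded, and its cluster points lie in the subjet of $F$. This gives the claims on $M_R$, $X_R$, $F$ and $\partial F$. If $r_j\in K(x_j)$ and $r_j\to r$, we may assume that $u_j\to u$. Then $u+tr\in\partial F(x)$ for all $t\ge0$, so $r\in K(x)$. The inequality in (ii) holds because $u$ is a regular subgradient. Applying it to all of $u+W(x)$ gives $y\in A(x)$.
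\end{proof}

A {\em path} is an attentively continuous map $t\mapsto(x(t),u(t))$ from an interval into $M$. It is {\em Lipschitz} if $x(\cdot)$ and $u(\cdot)$ are.

\begin{Lemma}[calculus along paths]\label{chain}
Along a Lipschitz path, $F(x(\cdot))$ is a primitive of $\la u,\dot x\ra$. Under {\rm(S)} we also have
\begin{equation}\label{mono}
\la\dot u,\dot x\ra\ge\|\dot x\|^2\quad\text{a.e.}
\end{equation}
\end{Lemma}
\begin{proof}
Let $h$ be $F(x(\cdot))$ minus a primitive of $\la u,\dot x\ra$. Then $h$ is continuous. Since $u(t)$ is a regular subgradient, $h(t')\ge h(t)-o(|t'-t|)$ at every $t$. By the Dini derivative criterion, $h$ is both nondecreasing and nonincreasing.

Now let $t$ be a point of differentiability of $u$ and a Lebesgue point of $\dot x$. Then
$$
F(x(t+\theta))-F(x(t))-\la u(t),x(t+\theta)-x(t)\ra=\int_t^{t+\theta}\la u(s)-u(t),\dot x(s)\ra\,ds
=\tfrac{\theta^2}2\la\dot u(t),\dot x(t)\ra+o(\theta^2).
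$$
Comparison with \eqref{gr} gives \eqref{mono}.
\end{proof}

\begin{Lemma}[lifting of rays]\label{lift}
Let $Q$ be a symmetric positive-semidefinite matrix and let $b\in\R^n$. From every $(x_0,u_0)\in M$ there starts a Lipschitz path on $[0,\infty)$ that satisfies \eqref{mono} and $\dot u+Q\dot x=b$ a.e.
\end{Lemma}
\begin{proof}
By Lemma~\ref{closed}, the set $Z:=\{(x,u)\in M\mid F(x)<F(x_0)+1\}$ is locally closed, and convergence in $Z$ is attentive. We check the hypothesis of Lemma~\ref{viab} at $(x,u)\in Z$.

Under (S), take $\Phi:=\{(\zeta,b-Q\zeta)\mid\|\zeta\|\le4\|b\|\}$. Choose a closed ball about $x$ on which $F(y)\ge F(x)+\la u,y-x\ra+\frac14\|y-x\|^2$. Let $y_t$ minimize
$$
F(y)-\la u+tb,y-x\ra+\tfrac12\la Q(y-x),y-x\ra
$$
over this ball. Comparison with $y=x$ gives $\|y_t-x\|\le4t\|b\|$ and $F(y_t)\to F(x)$ as $t\downarrow0$. By Fermat's rule, $(y_t,u+tb-Q(y_t-x))\in Z$ for small $t>0$. Thus $\Phi$ meets $T_Z(x,u)$, which suffices.

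Under (H), put $H:=I+Q$ and take the ellipsoid $\Phi:=\{(\zeta,b-Q\zeta)\mid\la H\zeta,\zeta\ra\le\la b,\zeta\ra\}$. A regular normal $(z,-w)$ to $Z$ satisfies $\la z,w\ra\ge\|w\|^2$. Hence $y:=z+Qw$ satisfies $\|y-2Hw\|_*\le\|y\|_*$, where the star refers to the inner product $\la\cdot,H^{-1}\cdot\ra$. The minimum over $\Phi$ of the pairing with $(z,-w)$ is
$$
\tfrac12\big(\la y-2Hw,b\ra_*-\|y\|_*\|b\|_*\big)\le0 .
$$

In both cases we obtain a path with velocity in $\Phi$ on a short interval. Such a path on a bounded interval $[0,T)$ stays in some $M_R$ by Lemma~\ref{chain}. It therefore extends to $T$, and then beyond $T$. So a maximal one is defined on $[0,\infty)$. Inequality \eqref{mono} follows from Lemma~\ref{chain} under (S), and from the definition of $\Phi$ under (H).
\end{proof}

These lifts are not yet known to be unique. A degenerate limit of them moves $x$ with constant velocity modulo a subspace $L$, while the $L$-component of the subgradient stays fixed.

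\begin{Lemma}[sliding curves]\label{slide}
Let $\ox\in\dom\partial F$, let $L$ be a subspace, and let $\bar w\in L^\perp$ satisfy $\la r,\bar w\ra<0$ for all nonzero $r\in K(\ox)\cap L^\perp$. For every $R>0$ there are $R'\ge R$ and $\tau\in(0,1]$ with the following property. If $(x,u)\in M_R$, $w\in L^\perp$, $\|x-\ox\|\le\tau$ and $\|w-\bar w\|\le\tau$, then there is $\xi:[0,\tau]\to X_{R'}$ such that:
\begin{itemize}
\item[\bf(a)] $\xi(0)=x$, $\xi(t)\in x+tw+L$, and $\|\xi(t)-\xi(t')\|\le R'|t-t'|^{1/2}$;
\item[\bf(b)] $\partial F(\xi(t))$ meets $u+L^\perp$ for every $t$;
\item[\bf(c)] $t\mapsto F(\xi(t))-\la u,\xi(t)\ra$ is convex and nondecreasing;
\item[\bf(d)] $\xi$ is a uniform limit of first components of paths in $M_{R'}$ starting at $(x,u)$.
\end{itemize}
\end{Lemma}
\begin{proof}
There is $\rho>0$ such that
\begin{equation}\label{rho}
p\in L^\perp,\quad\la p,\bar w\ra\ge0,\quad\operatorname{dist}(p,\partial F(\ox))\le R\quad\Longrightarrow\quad\|p\|<\rho .
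\end{equation}
Otherwise, normalizing an unbounded sequence would give a unit vector $r\in K(\ox)\cap L^\perp$ with $\la r,\bar w\ra\ge0$.

Let $P$ be the orthogonal projector onto $L^\perp$. For $\kappa\ge1$, apply Lemma~\ref{lift} at $(x,u)$ with $Q=\kappa P$ and $b=\kappa w$. Write the resulting path as $(x_\kappa(t),u+p(t))$. Then $p(t)\in L^\perp$ and $P\dot x_\kappa=w-\dot p/\kappa$. With $G:=F-\la u,\cdot\ra$, inequality \eqref{mono} and Lemma~\ref{chain} give
\begin{equation}\label{en}
\|\dot x_\kappa\|^2\le\la\dot p,w\ra,\qquad G(x_\kappa(t))=G(x)+\int_0^t\la p,w\ra\,ds-\frac{\|p(t)\|^2}{2\kappa}.
\end{equation}
In particular, $\la p,w\ra$ is nonnegative and nondecreasing. As long as $t\le1$ and $\|p\|\le\rho$, we have $\int_0^t\|\dot x_\kappa\|^2\le\rho\|w\|$. During this time the path lies in $M_{R'}$ and $x_\kappa$ obeys the H\"older bound in (a), with $R'$ depending only on $R$, $\rho$ and $\|\bar w\|$.

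For small $\tau$, none of these paths reaches $\|p\|=\rho$ by time $\tau$. Otherwise, stop such paths when they first do so and let $\tau\downarrow0$. Their first components tend to $\ox$, and closedness of $M_{R'}$ yields a vector $p$ that violates \eqref{rho}.

Fix such a $\tau$. By the Arzel\`a--Ascoli theorem, $x_\kappa$ converges uniformly to a curve $\xi$ along some sequence $\kappa\to\infty$. Properties (a)--(d) follow from $P(x_\kappa(t)-x)=tw-p(t)/\kappa$, from \eqref{en} and from Lemma~\ref{closed}(i).
\end{proof}

\begin{Remark}[sliding to a parallel subspace]\label{short}
Suppose that $K(\ox)\cap L^\perp=\{0\}$. This holds for $L=W(\ox)+\R e$ when $e$ is inward at $\ox$. Then Lemma~\ref{slide} applies with $\bar w=0$. Given $(x,u)\in M_R$ and $x,x'\in B(\ox,\delta)$ with $\delta\le\tau^2/2$, take $t_1:=2\delta/\tau$ and $w:=P(x'-x)/t_1$. Then $\xi(t_1)\in x'+L$, and $\xi([0,t_1])$ lies within $O(\sqrt\delta)$ of $\ox$. We call this {\em sliding from $(x,u)$ to $x'+L$}.
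\end{Remark}

The next lemma uses arbitrarily large subgradients to show that certain sliding curves are straight.

\begin{Lemma}[straightness]\label{straight}
Let $L$ be a subspace, and let $\xi:[0,\tau]\to X_R$ be continuous with $\xi(t)\in\xi(0)+tw+L$. Suppose that, for $0<t<\tau$, we have $W(\xi(t))+L^\perp=\R^n$ and \eqref{gr} holds at $\xi(t)$ for all subgradients. Then $\xi$ is affine and $F\circ\xi$ is convex.
\end{Lemma}
\begin{proof}
Fix $q\in L$. For $0<t<\tau$ there is $u_t\in\partial F(\xi(t))\cap(q+L^\perp)$. By \eqref{gr}, the continuous function $h:=F\circ\xi-\la q,\xi\ra$ satisfies $h(t')\ge h(t)+(t'-t)\la u_t-q,w\ra$ for $t'$ near $t$. So $h$ is convex by Lemma~\ref{facts}(iii). Taking $q=0$ shows that $F\circ\xi$ is convex. Replacing $q$ by $\lambda q$, dividing by $|\lambda|$ and letting $\lambda\to\pm\infty$ shows that $\la q,\xi\ra$ is affine for every $q\in L$.
\end{proof}

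\begin{Lemma}[from generalized Hessians to second subderivatives]\label{HS}
Assume {\rm(H)}, and let $\ox\in\dom\partial\ph$. If all points of $\dom\ph$ near $\ox$ lie in $A(\ox)$, then $d^2\ph(\ox|v)\ge0$ for all $v\in\partial\ph(\ox)$.
\end{Lemma}
\begin{proof}
It suffices to show that $\ox$ is a local minimizer of $G:=F-\la\ou,\cdot\ra$ for each $\ou\in\partial F(\ox)$. Indeed, applying this to $\lambda\ph$ for every $\lambda>0$ gives \eqref{pt}.

Suppose that $y_j\to\ox$ and $G(y_j)<G(\ox)$. Near $\ox$ we have $G\ge G(\ox)-\frac14\|\cdot-\ox\|$. So, for large $j$, any minimizer of $G+\|\cdot-y_j\|$ over $\mathbb B(\ox,3\|y_j-\ox\|)$ is an interior point, and $G$ has a subgradient of norm at most $1$ there. Replacing $y_j$ by this minimizer, we may assume that $\ox$ and all $y_j$ lie in one set $X_R$, with $\|\ou\|\le R$.

Let $e$ be inward at $\ox$ and put $L:=W(\ox)+\R e$. Slide from $(\ox,\ou)$ to a point $z_j\in y_j+L$. Then $z_j\to\ox$ in some $X_{R'}$, and $G(z_j)\ge G(\ox)$ by (c). Both $y_j$ and $z_j$ lie in $A(\ox)$, so $z_j-y_j\in\R e$.

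Now apply Lemma~\ref{slide} with the subspace $W(\ox)$ and $w=\bar w=e$. Near $\ox$ its curves lie in $A(\ox)$, and so they are segments with velocity $e$. Hence $G$ is convex on $[y_j,z_j]$ for large $j$. By (b), $G$ has a regular subgradient at $z_j$ orthogonal to $e$. Therefore $G(y_j)\ge G(z_j)\ge G(\ox)$, a contradiction.
\end{proof}

\section{Convex Decomposition via Second Subderivatives}\label{sec:dec}
In this section, $\ph$ has closed subjet and satisfies (S). A {\em section} over a convex set $U\subset\R^n$ is a locally Lipschitz map $\sigma:U\to\R^n$ such that $u\in\partial F(\sigma(u))$ for all $u\in U$ and $F\circ\sigma$ is continuous. Lemma~\ref{chain}, applied along segments, shows that $\sigma$ is $1$-Lipschitz and that $E(u):=\la u,\sigma(u)\ra-F(\sigma(u))$ satisfies
\begin{equation}\label{E}
0\le E(u')-E(u)-\la\sigma(u),u'-u\ra\le\tfrac12\|u'-u\|^2\quad\text{for all }u,u'\in U.
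\end{equation}
A {\em leaf} is the set $\{(\sigma(u),u)\mid u\in\R^n\}$ defined by a section over $\R^n$.

\begin{Lemma}[leaves are convex subdifferentials]\label{leaf}
Every leaf equals $\gph\partial G$ for a proper, l.s.c., $1$-convex function $G\ge F$. On $\dom\partial G$ we have $F=G$, $\partial F=\partial G$ and $A(\cdot)=\operatorname{aff}\dom G$. If a sequence of leaves meets a fixed bounded subset of some $M_R$, then a subsequence of their sections converges locally uniformly to a section over $\R^n$.
\end{Lemma}
\begin{proof}
By \eqref{E}, $E$ is convex with $1$-Lipschitz gradient $\sigma$. Its conjugate $G:=E^*$ is therefore $1$-convex \cite[Proposition~12.60]{rw}. The leaf is $\gph\partial G$, and $G=F$ on $\dom\partial G$. Approaching a point of $\dom G$ along a segment from the relative interior gives $F\le G$. Thus $\partial F=\widehat\partial F\subset\partial G$ on $\dom\partial G$, and equality follows. The formula for $A(\cdot)$ is then the one for convex functions. The last assertion follows from the Arzel\`a--Ascoli theorem, \eqref{E} and Lemma~\ref{closed}(i).
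\end{proof}

We prove by downward induction on $k\in\{0,\ldots,n\}$ that each point of $M$ lies on exactly one leaf. The next three lemmas assume the induction hypothesis
\begin{equation}\label{ind}
\text{every }(x,u)\in M\text{ with }\dim A(x)>k\text{ lies on exactly one leaf},
\end{equation}
which is vacuous for $k=n$. Put
$$
M^k:=\{(x,u)\in M\mid\dim A(x)\le k\},\qquad X^k_R:=\{x\in X_R\mid\dim A(x)\le k\}.
$$
The leaves in \eqref{ind} are closed, pairwise disjoint, and disjoint from $M^k$. There are countably many of them, because $\sigma(0)$ is a strict local minimizer of $F$ by \eqref{gr}. The set $M^k$ is attentively closed by Lemma~\ref{closed}(i). Lemma~\ref{facts}(i) and Lemma~\ref{slide}(d) now show that
\begin{equation}\label{stay}
\text{paths that meet }M^k\text{ stay in }M^k,\text{ and sliding curves from }M^k\text{ stay in }X^k_{R'}.
\end{equation}

Fix $(\ox,\ou)\in M$ with $\dim A(\ox)=k$, and fix an inward vector $e$ at $\ox$. Write $W:=W(\ox)$ and $V:=W^\perp$, and let $P$ be the orthogonal projector onto $V$.

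\begin{Lemma}[flatness]\label{flat}
For every $R>0$ with $\ox\in X_R$ there are $R',\tau,\delta>0$ such that the following holds for $x\in X^k_R\cap B(\ox,\delta)$. The map $P:A(x)\to V$ is bijective, the convex set
$$
\Gamma(x):=\{y\in A(x)\mid P(y-x)=tw\text{ for some }t\in(0,\tau),\ w\in V\cap B(e,\tau)\}
$$
lies in $X_{R'}$, $F$ is convex on $\Gamma(x)\cup\{x\}$, and $A(y)=A(x)$ for all $y\in\Gamma(x)$. Moreover, $A(\cdot)$ is constant on each connected subset of $X^k_R\cap B(\ox,\delta)$.
\end{Lemma}
\begin{proof}
Apply Lemma~\ref{slide} with $L=W$ and $\bar w=e$. By Lemma~\ref{closed}(i), all $y\in X^k_{R'}$ near $\ox$ satisfy $\dim A(y)=k$ and $W(y)\oplus V=\R^n$. For such $y$, the map $P:A(y)\to V$ is bijective. In view of \eqref{stay}, we can reduce $\tau$ so that this holds along all the sliding curves. Put $\delta:=\tau^2/2$.

By Lemma~\ref{straight}, the sliding curves from $x$ are segments on which $F$ is convex. They lie in $A(x)$ by Lemma~\ref{closed}(ii), and hence they cover $\Gamma(x)$. Thus $\Gamma(x)\subset X^k_{R'}$. The function $F$ is continuous on $\Gamma(x)\cup\{x\}$, and it is convex there by \eqref{gr} and Lemma~\ref{facts}(iii). For $y\in\Gamma(x)$, Lemma~\ref{closed}(ii) gives $\Gamma(x)\subset A(y)$. Since $\Gamma(x)$ is open in $A(x)$ and $\dim A(y)\le k$, we get $A(y)=A(x)$.

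Put $a:=P\ox+\frac\tau2e$. For $x\in X^k_R\cap B(\ox,\delta)$, let $y(x)$ be the point of $A(x)$ with $Py(x)=a$. It belongs to $\Gamma(x)$ and depends continuously on $x$. The set $\partial F(y(x))$ meets $V$, so by \eqref{gr} the point $y(x)$ is a strict local minimizer of $F$ on the fixed affine subspace $a+W$. Hence $y(\cdot)$ takes countably many values and is constant on connected sets. The same is then true of $A(x)=A(y(x))$.
\end{proof}

\begin{Lemma}[absence of branching]\label{local}
There is a section $\sigma$ over an open ball about $\ou$ with $\sigma(\ou)=\ox$ and $A(\sigma(\cdot))\equiv A(\ox)$. Every path that passes through $(\ox,\ou)$ at time $t_0$ satisfies $x(t)=\sigma(u(t))$ for $t$ near $t_0$.
\end{Lemma}
\begin{proof}
Fix $R>\max\{\|\ou\|,F(\ox)\}$. We first show that, for small $\delta>0$,
\begin{equation}\label{inj}
(x,u),(x',u)\in M_R,\quad x,x'\in B(\ox,\delta),\quad A(x)=A(x')=A(\ox)\quad\Longrightarrow\quad x=x'.
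\end{equation}
Put $G:=F-\la u,\cdot\ra$ and assume, by symmetry, that $G(x')\le G(x)$. With $L:=W+\R e$, slide from $(x,u)$ to a point $z\in x'+L$ along a curve $\xi$. This curve lies in $X^k_{R_1}$, where $R_1$ does not depend on $\delta$, and it is arbitrarily close to $\ox$ when $\delta$ is small. Lemma~\ref{flat}, applied with $R_1$, gives $A(z)=A(\ox)$. Hence $z-x'\in L\cap V=\R e$.

If $z\ne x'$, then one of these two points lies in the set $\Gamma(\cdot)$ of the other. So $G$ is convex on $[z,x']$ in any case. Properties (b) and (c) of $\xi$ now give
$$
G(x)\le G(z)\le G(x')\le G(x).
$$
Thus $G\le G(x)$ along $\xi$ and along $[z,x']$. Together these form a continuous curve from $x$ to $x'$. Since $x$ is a strict local minimizer of $G$, the curve is constant. This proves \eqref{inj}.

Let $O:=\{(x,u)\in M_R\mid\|x-\ox\|<\delta\}$, an attentive neighborhood of $(\ox,\ou)$. Let $O_0$ be the set of points joined to $(\ox,\ou)$ by paths in $O$. By \eqref{stay}, Lemma~\ref{flat} and \eqref{inj}, the map $(x,u)\mapsto u$ is injective on $O_0$ when $\delta$ is small.

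The lifts of Lemma~\ref{lift} with $Q=0$ satisfy $\|\dot x\|\le\|\dot u\|$. By Lemma~\ref{chain} there is $r>0$ such that all lifts from $(\ox,\ou)$ of polygonal lines of length at most $3r$ stay in $O$. Hence each $u\in B(\ou,r)$ has a unique preimage $(\sigma(u),u)\in O_0$. For $u,u'\in B(\ou,r)$, a lift of $[u,u']$ from $(\sigma(u),u)$ must end at $(\sigma(u'),u')$. So $\sigma$ and $F\circ\sigma$ are Lipschitz. Finally, a path through $(\ox,\ou)$ lies in $O_0$ for $t$ near $t_0$.
\end{proof}

Lemma~\ref{local} applies at every point of $M$ with $\dim A(x)=k$. Arguing along segments, we obtain {\em unique continuation}: two sections over a convex set coincide if they agree at one point and one of them satisfies $\dim A(\sigma(\cdot))\equiv k$.

It remains to extend local sections. The difficulty is that $\dim A(x)$ could drop at the boundary of their domains.

\begin{Lemma}[existence of leaves]\label{global}
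The point $(\ox,\ou)$ lies on exactly one leaf.
\end{Lemma}
\begin{proof}
Uniqueness follows from unique continuation. If $k=0$, then $\partial F(\ox)=\R^n$ and $\sigma\equiv\ox$ defines a leaf. Let $k\ge1$ and write $A:=A(\ox)$.

Let $y$ be a point of differentiability of the convex function $F|_{\Gamma(\ox)}$. We construct a leaf whose section takes the value $y$. This suffices: such points $y$ approach $\ox$ within one set $X_{R'}$, so Lemma~\ref{leaf} yields a limit leaf containing $\{\ox\}\times\partial F(\ox)$.

The set $\partial F(y)\cap V$ is a singleton $\{u_0\}$. Call a section over a convex set $U\subset V$ {\em admissible} if $u_0\in U$, $\sigma(u_0)=y$ and $A(\sigma(\cdot))\equiv A$. Any two admissible sections agree on their common domain. The function
$$
\Psi(u):=E(u)-E(u_0)-\la y,u-u_0\ra
$$
is convex, and $0\le\Psi(u)\le\frac12\|u-u_0\|^2$. Its gradient $\sigma(u)-y\in V$ vanishes only at $u_0$. So, if $U$ is a neighborhood of $u_0$ in $V$, then $\Psi$ increases strictly along rays from $u_0$.

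A {\em cap of height $c>0$} is a bounded, convex, relatively open subset of $V$ that carries an admissible section for which $\Psi$ tends to $c$ at the relative boundary. By Lemma~\ref{local}, small sublevel sets of $\Psi$ are caps. Caps are nested according to their heights, and a cap of height $c$ contains $V\cap B(u_0,\sqrt{2c})$. If the heights are unbounded, we obtain an admissible section over $V$, and then $\sigma\circ P$ defines the required leaf.

Suppose instead that the heights have a finite supremum $c$, and let $U$ be the union of all caps. By convexity, $\Psi$ grows at least linearly outside a fixed small cap. Hence $U$ is bounded and is a cap of height $c$. By Lemma~\ref{closed}(i), its section extends to a section $\sigma:\overline U\to A$ with $W\subset W(\sigma(u))$ for all $u\in\overline U$.

\medskip\noindent
{\bf Claim.} {\em The extended section is admissible.}

Suppose not. Then there are $u_1\in\partial U$ and a unit vector $\nu\in W(x_1)\cap V$, where $x_1:=\sigma(u_1)$. Put $m:=y-x_1\in V$, and choose the sign of $\nu$ so that $\la\nu,m\ra\ge0$. Let $\rho:=\operatorname{diam}U$ and define
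$$
\beta(u):=E(u)-E(u_1)-\la x_1,u-u_1\ra,\qquad
\gamma(h):=\max_{u\in\overline U}\{\la h,u-u_1\ra-\beta(u)\}\quad(h\in V).
$$
The function $\gamma$ is $\rho$-Lipschitz, and $\gamma(0)=0$ by \eqref{E}. If the maximum is attained at some $u\in U$, then $h=\sigma(u)-x_1$, and the definition of $E$ gives
\begin{equation}\label{gam}
\gamma(h)=F(x_1+h)-F(x_1)-\la u_1,h\ra .
\end{equation}
We have $\Psi(u)-c=\beta(u)-\la m,u-u_1\ra$. Hence $\la m,u-u_1\ra=\beta(u)\ge0$ on $\partial U$, while $\la m,u_0-u_1\ra>0$. Since $\beta(u)\le\frac12\|u-u_1\|^2$, points of $[u_1,u_0]$ near $u_1$ show that $\gamma(tm)>0$ for $t>0$.

For $0<t<1$, put $\theta:=\gamma(tm)/(3\rho)>0$ and $h:=tm+\theta\nu$. Then
$$
2\rho\theta\le\gamma(h)\le4\rho\theta .
$$
On $\partial U$, the expression maximized in $\gamma(h)$ equals $(t-1)\beta(u)+\theta\la\nu,u-u_1\ra\le\rho\theta$. So the maximum is attained in $U$, and \eqref{gam} holds. But $u_1+5\rho\nu\in\partial F(x_1)$, and $h\to0$ as $t\downarrow0$. For small $t$, \eqref{gr} and \eqref{gam} therefore give
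$$
\gamma(h)\ge5\rho\la\nu,h\ra\ge5\rho\theta .
$$
This contradiction proves the claim.

\medskip
Lemma~\ref{local} now provides a local section over a ball of $V$ about each point of $\overline U$. By unique continuation it agrees with $\sigma$ where both are defined. Two of these balls that intersect have a common point on the segment joining their centers, which lies in $\overline U$. Their sections therefore agree on the intersection. We obtain an admissible section over $\overline U+(V\cap\mathbb B(0,\eta))$ for some $\eta>0$. On the boundary of this compact set we have $\Psi>c$. So a sublevel set of $\Psi$ is a cap of height greater than $c$, which is impossible.
\end{proof}

The induction is complete, and we arrive at the main result.

\begin{Theorem}[convex decomposition]\label{main}
Let $\ph:\R^n\to\R\cup\{\infty\}$ be proper and l.s.c.\ with closed subjet, and suppose that
$$
d^2\ph(x|v)(w)\ge0\quad\text{for all }(x,v)\in\gph\partial\ph,\ w\in\R^n .
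$$
Then there is a countable family of proper, l.s.c., convex functions $g_i$ on $\R^n$ such that:
\begin{itemize}
\item[\bf(i)] The sets $D_i:=\dom\partial g_i$ form a partition of $\dom\partial\ph$, and $\ph=g_i$ and $\partial\ph=\partial g_i$ on $D_i$.
\item[\bf(ii)] The sets $\gph\partial g_i$ are the connected components of $\gph\partial\ph$ in the attentive topology.
\item[\bf(iii)] $\ph$ is the l.s.c.\ hull of $\inf_i g_i$.
\end{itemize}
\end{Theorem}
\begin{proof}
Every $p\in M$ lies on exactly one leaf; denote its section by $\sigma_p$. Distinct leaves give distinct strict local minimizers $\sigma_p(0)$ of $F$, so there are countably many leaves. Let $G_i$ be the corresponding functions from Lemma~\ref{leaf}, and put $g_i:=G_i-\frac12\|\cdot\|^2$. This gives (i).

By uniqueness and the compactness assertion of Lemma~\ref{leaf}, the map $p\mapsto\sigma_p(0)$ is attentively continuous. Its range is countable, so it is constant on connected sets. Each leaf is connected, and (ii) follows.

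Finally, $\ph\le\inf_ig_i$, with equality on $\dom\partial\ph$. Every $x\in\dom\ph$ is a limit of points $x_j\in\dom\partial\ph$ with $\ph(x_j)\to\ph(x)$ \cite[Corollary~8.10]{rw}. This proves (iii).
\end{proof}

The functions $-\sqrt{|x|}$ and $\delta_{\{-1,1\}}$ from \cite{pr} have two pieces each. By Theorem~\ref{main}, every nonconvex function with closed subjet that passes the test is built from convex pieces in the same way. The pieces may accumulate.

\begin{Example}[prox-regularity may fail]
Let $\ph(x):=\sqrt x$ for $x\in\{0,1,\frac12,\frac13,\ldots\}$ and $\ph(x):=\infty$ otherwise. Then $\ph$ is continuous on its domain, $\partial\ph=\R$ there, and \eqref{pt} holds. Every attentive neighborhood of $(0,0)$ contains two distinct pairs with the same sum $x+\lambda v$, for any given $\lambda>0$. So $\cnv\ph(0|0)=-\infty$, and $\ph$ is not prox-regular at $0$.
\end{Example}

\begin{Example}[the theorem has no local version]\label{branch}
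Let $\Omega:=\{(a,b)\in\R^2\mid b(b-a^3)=0\}$ and $\ph:=\|\cdot\|^2+\delta_\Omega$. The set $\Omega$ is Clarke regular, and both of its branches have zero curvature at the origin. Hence, for every $R$, inequality \eqref{pt} holds at all $(x,v)\in\gph\partial\ph$ with $\|v\|\le R$ and $x$ sufficiently close to $0$. Nevertheless, $\gph\partial\ph$ branches along $\{0\}\times\partial\ph(0)$.
\end{Example}

\section{Derivative Tests for Convexity of Extended-Real-Valued Functions}\label{sec:tests}
To pass from a decomposition to convexity, any one of the following conditions can be used.
\begin{itemize}
\item[\bf(C1)] $\gph\partial\ph$ is connected in the attentive topology.
\item[\bf(C2)] $\gph\partial\ph$ is path-connected in the Euclidean topology.
\item[\bf(C3)] Any two points of $\dom\partial\ph$ are joined by a continuous curve in $\dom\partial\ph$ along which $\ph$ is continuous.
\end{itemize}

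\begin{Theorem}[pointwise characterizations of convexity]\label{tests}
Let $\ph:\R^n\to\R\cup\{\infty\}$ be proper and l.s.c., and let $s\in\R$. Consider the following conditions, each imposed for all $(x,v)\in\gph\partial\ph$ and $w\in\R^n$.
\begin{itemize}
\item[\bf(i)] $d^2\ph(x|v)(w)\ge s\|w\|^2$.
\item[\bf(ii)] $v\in\partial_p\ph(x)$, and $\la z,w\ra\ge s\|w\|^2$ for all $z\in(D\partial\ph)(x,v)(w)$.
\item[\bf(iii)] $v\in\widehat\partial\ph(x)$, every line contained in $\partial\ph(x)$ is orthogonal to $\operatorname{aff}\dom\ph$, and $\la z,w\ra\ge s\|w\|^2$ for all $z\in D^*_\ph(\partial\ph)(x,v)(w)$.
\end{itemize}
Then $\ph$ is $s$-convex if and only if its subjet is closed, one of {\rm(C1)--(C3)} holds, and one of {\rm(i)--(iii)} holds. In that case all six conditions hold.
\end{Theorem}
\begin{proof}
Subtracting $\frac s2\|\cdot\|^2$, we may assume that $s=0$.

($\Longrightarrow$): A convex $\ph$ has closed subjet, and Minty's parametrization gives (C1) and (C2). Segments to a relative interior point of $\dom\ph$ give (C3). The inequality in (iii) is \cite[Theorem~2.1]{poli}. The remaining assertions follow from the subgradient inequality and monotonicity.

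($\Longleftarrow$): Condition (iii) gives (H) and $\dom\ph\subset A(x)$ for all $x\in\dom\partial\ph$. So it implies (i) by Lemma~\ref{HS}.

That (ii) implies (i) is in essence known \cite{chnt}; we include the short proof. Write $\Delta_t:=\Delta_t^2\ph(x|v)$ and suppose that $\mu:=\min_{\|w\|=1}d^2\ph(x|v)(w)<0$. Since $v$ is proximal, $\mu$ is finite. Choose $t_j\downarrow0$ and unit vectors $w_j\to\bar w$ with $\Delta_{t_j}(w_j)\to\mu$. Uniformly on $\mathbb B(\bar w,1)$ we have $\Delta_{t_j}(w)-\mu\|w\|^2\ge-o(1)$. Hence the minimizers of $\Delta_{t_j}(w)-\mu\|w\|^2+\|w-\bar w\|^2$ over this ball tend to $\bar w$. Passing to the limit in Fermat's rule gives $\mu\bar w\in(D\partial\ph)(x,v)(\bar w)$, contrary to (ii).

Thus Theorem~\ref{main} applies, and it remains to show that there is only one piece. Under (C1) this is immediate. Under (C2) it follows from Lemma~\ref{facts}(i), since the sets $\gph\partial g_i$ are closed. Under (C3), let $\xi:[0,1]\to\dom\partial\ph$ be a curve as in that condition. If $\xi(t_j)\in D_i$ and $t_j\to t$, then $g_i(\xi(t))\le\ph(\xi(t))$. Since $\ph\le g_i$, we get $\emptyset\ne\widehat\partial\ph(\xi(t))\subset\partial g_i(\xi(t))$. So the sets $\xi^{-1}(D_i)$ are closed, and Lemma~\ref{facts}(i) applies again.
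\end{proof}

\begin{Remark}[comparison with earlier tests]
Closedness of the subjet and (C3) are automatic when $\ph$ is hypoconvex or locally Lipschitz on $\R^n$. Also, $\cnv\ph\ge s$ on $\gph\partial\ph$ implies (i). So Theorem~\ref{tests} contains \cite[Theorem~3.4 and Corollary~3.8]{phat}, \cite[Theorem~3.10]{pr}, and the case $O=\R^n$ of \cite[Theorem~3.6]{pr}. For a function that is continuous relative to its domain, it says that convexity is equivalent to (S) together with path-connectedness of $\dom\partial\ph$.
\end{Remark}

In local variational analysis, attentive localization usually makes continuity assumptions unnecessary. One might therefore expect (C1) to make closedness of the subjet unnecessary. This is false, even under variational convexity. In the next example, seven polytopes are glued in a cycle, and each nonconvex joint is covered by a third polytope on which the function is lower.

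\begin{Example}[a nonconvex, variationally convex function with connected graph]\label{fano}
Take indices modulo $7$ and let $T_j:=\{j,j+1,j+3\}$. These are the lines of the Fano plane, so any two share exactly one index. Let $\Sigma\subset\R^7$ be the unit simplex, with vertices $e_j$, and let $\ve:=1/100$. Define
$$
\ell_j(x):=x_{j+1}+x_{j+3}-x_{j-1}-x_{j+2},\qquad r_j(x):=\sum_{i\notin T_j}x_i,\qquad h_j(x):=\max\{x_j,x_{j+1}\},
$$
$$
\Pi_j:=\big\{x\in\Sigma\ \big|\ \ell_j(x)\ge0\ge\ell_{j+1}(x),\ \ r_j(x)\le\ve+\tfrac16x_{j+3},\ \ x_{j+3}+2|\ell_{j+3}(x)|\le1-\ve\big\},
$$
and $\ph:=\min_j(h_j+\delta_{\Pi_j})$. This function is l.s.c.\ and piecewise linear. We record three facts.

(a) Let $x$ lie in two polytopes whose triples share the index $j$. Then $1-x_j\le2(\ve+\frac16)<\frac12$. So $x$ can lie only in $\Pi_j$, $\Pi_{j-1}$ and $\Pi_{j-3}$, and $h_j(x)=h_{j-1}(x)=x_j>h_{j-3}(x)$.

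(b) A point $x$ of $\Pi_j$ or $\Pi_{j-1}$ lies in $\Pi_{j-3}$ if and only if $x_j+2|\ell_j(x)|\le1-\ve$. Necessity is clear. Conversely, let $x\in\Pi_j$ satisfy this inequality and put $a:=x_{j+1}+x_{j+3}$. From $x_j=1-a-r_j$ and $\ell_j\ge a-r_j$ we get $a\le3r_j\le3\ve+a/2$. Hence $a\le6\ve$, $r_j\le2\ve$ and $x_j\ge1-8\ve$. The remaining constraints of $\Pi_{j-3}$ follow. For $\Pi_{j-1}$, use $a:=x_{j-1}+x_{j+2}$.

(c) In $\Sigma\cap\{x_j>1-\ve\}$, the polytopes $\Pi_j$ and $\Pi_{j-1}$ are the two halves $\pm\ell_j\ge0$, and no other polytope is present. So $\ph=x_j+\delta_\Sigma$ on $\{x_j>1-\ve\}$.

Suppose that two indices attain the minimum defining $\ph(x)<\infty$. By (a), they are $j$ and $j-1$ for some $j$, with $\ell_j(x)=0$ and $x\notin\Pi_{j-3}$. By (b), $x_j>1-\ve$, and (c) applies. At every other point of $\dom\ph$, a single index attains the minimum. Thus, near any $x\in\dom\ph$ and below a level slightly above $\ph(x)$, the epigraph of $\ph$ coincides with that of a polyhedral convex function. Consequently $\ph$ is variationally convex at every point for every subgradient, and $\partial\ph(x)$ is nonempty and convex on $\dom\ph$.

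By (a) and (b), the set $Y_j:=\{x\in\Pi_j\mid\ph(x)=h_j(x)\}$ equals
$$
\Pi_j\cap\{x_j+2\ell_j>1-\ve\}\cap\{x_{j+1}-2\ell_{j+1}>1-\ve\}.
$$
It is convex and contains $e_j$ and $e_{j+1}$. The graph of $\partial h_j$ over $Y_j$ is an attentively path-connected subset of $\gph\partial\ph$, and the sets $Y_j$ cover $\dom\ph$. Hence (C1), (C2) and (C3) all hold. Yet $\ph$ is not convex: its domain contains every $e_j$ but not their barycenter, where $r_j=\frac47$.
\end{Example}

\section{Convexity of Sets via Pointwise Second-Order Conditions}\label{sec:sets}
For closed sets, the condition on lines in Theorem~\ref{tests}(iii) can be removed. We first show that convex pieces of a regular set cannot accumulate.

\begin{Lemma}[local finiteness]\label{finite}
Let $\Omega$ be closed and Clarke regular. Let $C_i\subset\Omega$ be pairwise disjoint closed convex sets with $N_{C_i}=N_\Omega$ on $C_i$. Then every bounded set meets only finitely many $C_i$.
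\end{Lemma}
\begin{proof}
Otherwise a sequence of distinct sets $C_j$ converges to a nonempty closed convex set $C\subset\Omega$, and the projections onto $C_j$ converge pointwise to the projection onto $C$. Fix $x$ in the relative interior of $C$. For $r\in N_C(x)$, projecting $x+r$ onto $C_j$ shows that $r\in N_\Omega(x)$. By regularity, $\widehat N_\Omega(x)=N_\Omega(x)=N_C(x)$, and this is a subspace.

Let $x_j$ be the projection of $x$ onto $C_j$. Then $x_j\to x$, and $x_j\ne x$ for large $j$. Any cluster point $\nu$ of $(x-x_j)/\|x-x_j\|$ lies in $N_\Omega(x)$. So the unit vector $-\nu$ is both a regular normal and a tangent vector to $\Omega$ at $x$, which is impossible.
\end{proof}

\begin{Theorem}[pointwise characterizations of locally convex sets]\label{sets}
For a nonempty closed set $\Omega\subset\R^n$, the following are equivalent:
\begin{itemize}
\item[\bf(i)] $\Omega$ is locally convex.
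\item[\bf(ii)] $d^2\delta_\Omega(x|v)\ge0$ for all $(x,v)\in\gph N_\Omega$; that is, $\la v,y-x\ra\le o(\|y-x\|^2)$ as $y\to x$ in $\Omega$.
\item[\bf(iii)] $\Omega$ is Clarke regular, and $\la z,w\ra\ge0$ whenever $(x,v)\in\gph N_\Omega$ and $z\in\partial^2\delta_\Omega(x,v)(w)$.
\end{itemize}
If $\Omega$ is connected, each of these is equivalent to the convexity of $\Omega$.
\end{Theorem}
\begin{proof}
Conditions (ii) and (iii) are local and hold for convex sets, so they follow from (i). The last assertion is then a consequence of the Tietze--Nakajima theorem \cite{nak,tietze}, which says that a closed, connected, locally convex set is convex.

Assume (ii). Then $\Omega$ is Clarke regular, and Theorem~\ref{main} applies to $\delta_\Omega$. Each $g_i$ vanishes on $\dom\partial g_i$, so it is the indicator function of a closed convex set. These sets partition $\Omega$, and Lemma~\ref{finite} gives (i).

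Assume (iii), and apply Section~\ref{sec:curves} to $\ph=\delta_\Omega$ under (H). Here
$$
\partial F(x)=x+N_\Omega(x),\qquad K(x)=N_\Omega(x),\qquad A(x)=x+\operatorname{span}T_\Omega(x),
$$
and each bounded subset of $\Omega$ lies in some $X_R$. Let $k$ be the maximum of $\dim A(x)$ over $\Omega$, and let $\Omega_k$ be the set where it is attained. Then $\Omega_k$ is open in $\Omega$, and $W(\cdot)$ is continuous on it. Call $x\in\Omega_k$ {\em flat} if $N_\Omega(x)=W(x)$. Since $N_\Omega$ has closed graph, the flat points form an open subset of $\Omega$. For a given $\ox\in\Omega_k$, we again write $W=W(\ox)$, $V=W^\perp$, and $P$ for the projector onto $V$.

\medskip\noindent
{\bf Step 1:} {\em $A(\cdot)$ is constant near each flat point $\ox$.}
Translate so that $\ox=0$. By regularity,
\begin{equation}\label{thin}
\|x-Px\|=o(\|Px\|)\quad\text{as }x\to0\text{ in }\Omega .
\end{equation}
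Fix $q\in W$. For $x\in\Omega$ near $0$ we have $W(x)\oplus V=\R^n$. So we can choose $u\in\partial F(x)\cap(q+V)$, bounded as $x\to0$. Slide from $(x,u)$ to $W$, using Remark~\ref{short} with $L=W$. By \eqref{thin}, the curve ends at $\xi(t_1)=0$.

The function $h(t):=\frac12\|\xi(t)\|^2-\la q,\xi(t)\ra$ differs from the function in Lemma~\ref{slide}(c) by an affine one, so it is convex. Moreover, $h(t_1)=0$ and $h(t)=o(t_1-t)$ by \eqref{thin}. Hence $h(0)\ge0$; that is, $\la q,x\ra\le\frac12\|x\|^2$ for $x\in\Omega$ near $0$. Since $q\in W$ is arbitrary, \eqref{pt} holds at $\ox$ for every normal. The same is true at every flat point.

For $x$ near $0$, the curve $\xi$ passes only through flat points. By Lemma~\ref{straight} it is a segment, and so $x\in A(0)$. Thus $\Omega$ lies in $A(0)$ near $0$. Comparing dimensions gives $A(x)=A(0)$ there.

\medskip\noindent
{\bf Step 2:} {\em $A(\cdot)$ is constant near each $\ox\in\Omega_k$.}
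Let $e$ be inward at $\ox$. All $y\in\Omega$ near $\ox$ satisfy $W(y)\oplus V=\R^n$ and $\la r,e\ra<0$ for nonzero $r\in N_\Omega(y)\cap V$. For $x\in\Omega$ near $\ox$, let $\xi$ be a sliding curve from $(x,x)\in M$ with $L=W$ and $w=\bar w=e$. Take $\tau$ so small that these curves stay in the neighborhood just described.

Let $0<t\le\tau$ and $y:=\xi(t)$. Since $T_\Omega(y)\cap W=\{0\}$, we have $\|\xi(t')-y\|=O(t-t')$ as $t'\uparrow t$. For $r\in N_\Omega(y)\cap V$, regularity gives
$$
-(t-t')\la r,e\ra=\la r,\xi(t')-y\ra\le o(t-t'),
$$
and so $r=0$. Thus $y$ is flat.

By Step~1 and continuity, $A(\xi(t))=A(x)$ on $[0,\tau]$. So $\xi(\tau)$ is the point of $A(x)$ with $P\xi(\tau)=Px+\tau e$. For $x=\ox$, it is the flat point $\ox+\tau e$. As $x\to\ox$, it tends to this point. Step~1 then gives $A(x)=A(\ox+\tau e)=A(\ox)$ for $x$ near $\ox$.

\medskip\noindent
{\bf Step 3:} {\em $\Omega$ is locally convex at each $\ox\in\Omega_k$.}
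By Step~2 and Lemma~\ref{HS}, \eqref{pt} holds at all points of $\Omega_k$. Near $\ox$, regard $\Omega$ as a subset of $A(\ox)$. Its normal cone at $\ox$ is then the pointed convex cone $N_\Omega(\ox)\cap V$. By \cite[Exercise~9.42]{rw}, either $\ox$ is an interior point, or $\Omega$ is locally the epigraph of a Lipschitz function $\psi$. In the second case, \eqref{pt} gives
$$
\psi(a')\ge\psi(a)+\la p,a'-a\ra-o(\|a'-a\|^2)\quad\text{for }p\in\partial\psi(a)\ne\emptyset .
$$
So $\psi$ is convex by Lemma~\ref{facts}(iii).

\medskip\noindent
{\bf Step 4:} {\em Each connected component $C$ of $\Omega_k$ is closed and convex.}
By Steps~2 and~3, $C$ is open in $\Omega$ and lies in a $k$-dimensional affine subspace $A$. Its interior $U$ relative to $A$ is connected and dense in $C$. Fix a closed ball $B\subset U$ of $A$ and put
$$
U_B:=\{x\in U\mid\operatorname{conv}(B\cup\{x\})\subset U\}.
$$
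This set is nonempty and open in $U$. Let $x\in U$ lie in its closure. Then $\operatorname{conv}(B\cup\{x\})\subset\Omega$. The tangent cones to this convex set have dimension $k$, so it lies in $\Omega_k$, and hence in $C$. Given $b\in B$, suppose that $[b,x]$ has a first point $z$ outside $U$. Then $z$ lies strictly between a point of $U$ and a point of $C$ within a convex neighborhood of $z$ in $C$. This forces $z\in U$, a contradiction. So $x\in U_B$, and therefore $U_B=U$.

Since $B$ was arbitrary, $U$ is convex. The tangent cones to $\overline U\subset\Omega$ have dimension $k$, so $\overline U\subset\Omega_k$. Thus $C=\overline U$.

\medskip
By Step~4 and Lemma~\ref{finite}, $\Omega_k$ is closed. Hence $\Omega\setminus\Omega_k$ is closed, open in $\Omega$, and satisfies (iii) with a smaller value of $k$, unless it is empty. Induction on $k$ gives (i).
\end{proof}

\begin{Remark}[on the characterizations of convex sets]
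Condition (ii) replaces the strict second subderivative in \cite[Theorem~5.6]{pr} by the ordinary one. It is a counterpart, for closed sets that may have empty interior, of Tietze's theorem that an open connected set with a local supporting hyperplane at each boundary point is convex; see \cite{val}.

Clarke regularity cannot be omitted from (iii). If $\Omega$ is the union of the two coordinate axes in $\R^2$, then $\gph N_\Omega$ is the union of the graphs of the normal cone mappings of the two axes. Every regular normal $(z,-w)$ to it is normal to one of these graphs, so $\la z,w\ra=0$. Hence $\partial^2\delta_\Omega$ is positive semidefinite everywhere, although $\Omega$ is not locally convex.
\end{Remark}

\section{Conclusion}\label{sec:con}
For functions with closed subjet, nonnegativity of the ordinary second subderivative splits the subdifferential graph into countably many convex subdifferentials. Disconnectedness is then the only obstruction to convexity, and no prox-regularity is needed. Without closedness of the subjet, the conclusion fails even for piecewise linear functions that are variationally convex everywhere.

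For the generalized Hessian, Clarke regularity is the only additional assumption needed for closed sets. For functions, our test also restricts the lines contained in the subdifferentials. We do not know whether Theorem~\ref{main} remains true when (S) is replaced by (H) alone.

\begin{thebibliography}{99}
\small
\bibitem{aubin} Aubin, J.-P.: Viability Theory. Birkh\"auser, Boston (1991)

\bibitem{bp} Bedna\v r\'ik, D., Pastor, K.: On characterizations of convexity for regularly locally Lipschitz functions. Nonlinear Anal. 57, 85--97 (2004)

\bibitem{ccyy} Chieu, N.H., Chuong, T.D., Yao, J.-C., Yen, N.D.: Characterizing convexity of a function by its Fr\'echet and limiting second-order subdifferentials. Set-Valued Var. Anal. 19, 75--96 (2011)

\bibitem{chnt} Chieu, N.H., Hien, L.V., Nghia, T.T.A., Tuan, H.A.: Quadratic growth and strong metric subregularity of the subdifferential via subgradient graphical derivative. SIAM J. Optim. 31, 545--568 (2021)

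\bibitem{ch} Chieu, N.H., Huy, N.Q.: Second-order subdifferentials and convexity of real-valued functions. Nonlinear Anal. 74, 154--160 (2011)

\bibitem{clmn} Chieu, N.H., Lee, G.M., Mordukhovich, B.S., Nghia, T.T.A.: Coderivative characterizations of maximal monotonicity for set-valued mappings. J. Convex Anal. 23, 461--480 (2016)

\bibitem{cy} Chieu, N.H., Yen, N.D.: Convexity of sets and functions via second-order subdifferentials. Linear Nonlinear Anal. 5, 183--199 (2019)

\bibitem{clsw} Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., Wolenski, P.R.: Nonsmooth Analysis and Control Theory. Springer, New York (1998)

\bibitem{eng} Engelking, R.: General Topology. Heldermann, Berlin (1989)

\bibitem{gfrerer} Gfrerer, H.: On second-order variational analysis of variational convexity of prox-regular functions. Set-Valued Var. Anal. 33, 8 (2025)

\bibitem{kkmm} Khanh, P.D., Khoa, V.V.H., Mart\'inez-Legaz, J.E., Mordukhovich, B.S.: Relationships between global and local monotonicity of operators. arXiv:2403.20227 (2024)

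\bibitem{minty} Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341--346 (1962)

\bibitem{nak} Nakajima, S.: \"Uber konvexe Kurven und Fl\"achen. T\^ohoku Math. J. 29, 227--230 (1928)

\bibitem{phat} Phat, V.T.: New characterizations of nonsmooth convex functions via generalized derivatives. arXiv:2603.24951 (2026)

\bibitem{pr} Phat, V.T., Rockafellar, R.T.: Convexity characterizations of functions and sets via variational modulus of convexity. arXiv:2611.39392 (2026)

\bibitem{plastock} Plastock, R.: Homeomorphisms between Banach spaces. Trans. Amer. Math. Soc. 200, 169--183 (1974)

\bibitem{poli} Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM J. Optim. 8, 287--299 (1998)

\bibitem{r19} Rockafellar, R.T.: Variational convexity and the local monotonicity of subgradient mappings. Vietnam J. Math. 47, 547--561 (2019)

\bibitem{varprox} Rockafellar, R.T.: Variational convexity and prox-regularity. J. Convex Anal. 33, 1049--1060 (2026)

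\bibitem{roc24} Rockafellar, R.T.: Derivative tests for prox-regularity and the modulus of convexity. J. Convex Anal. 33, 242--266 (2026)

\bibitem{rw} Rockafellar, R.T., Wets, R.J-B.: Variational Analysis. Springer, Berlin (1998)

\bibitem{tietze} Tietze, H.: \"Uber Konvexheit im kleinen und im gro\ss en und \"uber gewisse den Punkten einer Menge zugeordnete Dimensionszahlen. Math. Z. 28, 697--707 (1928)

\bibitem{val} Valentine, F.A.: Convex Sets. McGraw-Hill, New York (1964)
\end{thebibliography}
\end{document}
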